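\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,enumitem,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}

\title{Post-selection Inference for Conformal Prediction\\ under Finite Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

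\begin{abstract}
An analyst may choose the level of a conformal prediction set after seeing the data if coverage, conditional on the data, is guaranteed at all levels at once. Sarkar and Kuchibhotla obtained such guarantees for IID data and left open the exchangeable case, where conditional guarantees can fail completely. We determine when they hold and what they cost. Suppose only that $n$ calibration points are exchangeable with $m$ future points. For every $n$, every $m$ and every band of claimed coverages, the worst-case probability that some conditional coverage claim fails equals, up to a universal constant, the probability that a uniform lattice path reaches the band. The comparison constant can be taken to be $e$ in the large-sample limit, and no constant below $e$ works in general. The proof rests on a new inequality that compares conditional expectations of a lattice random vector with the vector itself, in all coordinates simultaneously. Its continuous counterpart extends Gr\"unbaum's inequality: $\PP(\E[X\mid\G]\notin K)\le e\,\PP(X\notin K)$ for every log-concave $X$, closed convex set $K$ and $\sigma$-field $\G$, in every dimension.
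\end{abstract}

\section{Introduction}

\subsection{Conformal inference with a data-dependent level}
The split conformal method fits a non-conformity score $s(\cdot)$ on training data and evaluates it at calibration points $Z_1,\dots,Z_n$. With $S_{(1)}\le\dots\le S_{(n)}$ denoting the ordered scores, it reports one of the nested sets $\{z:s(z)\le S_{(j)}\}$. The $j$th set has marginal coverage at least $j/(n+1)$. This requires only exchangeability, but it averages over the data and needs $j$ to be fixed in advance.

\citet{sk} removed both limitations for independent and identically distributed (IID) data. There, the coverage of the $j$th set given the data is $F(S_{(j)})$, where $F$ is the cumulative distribution function (CDF) of the score. A confidence band for $F$ therefore certifies all levels together, and the analyst can exchange coverage for precision at will. They call this a \emph{simultaneous PAC} (probably approximately correct) guarantee. It extends the fixed-level guarantees of \citet{wilks} and \citet{vovk}; see also \citet{bates}. The first open question in their conclusion is whether the method extends to exchangeable data.

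\subsection{Guarantees under exchangeability}
There is a real obstruction \citep[Section 4.1.2]{abb}. If $n+1$ fixed values are presented in random order, the first $n$ determine the last, so every conditional coverage is $0$ or $1$. Even for infinite sequences, de Finetti's theorem does not settle the matter. It gives a guarantee conditional on the unobserved directing measure, which differs from one conditional on the data. For instance, Wilks's rule says that the maximum of $59$ IID scores has coverage below $95\%$ with probability less than $5\%$. For infinitely exchangeable scores this probability can be $13\%$ (Corollary~\ref{cor:iid}).

Most known results under exchangeability concern a different quantity, the fraction of a test batch that is covered. \citet{marques} gives its law at one level. \citet{gbr} give the joint law over all levels and a Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, and \citet{sjc} calibrate envelopes of general shape by simulation. For the conditional coverage itself, \citet{berti} obtain convergence rates of predictive distributions. \citet{ramos} bound fixed-level failure probabilities by a Wasserstein distance from the IID law.

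\subsection{Contributions}
We show that the answer is governed by the number $m$ of future points with which the calibration sample is exchangeable. These points need not be observed. Our main result, Theorem~\ref{thm:main}, says that for each band the following two probabilities agree up to a universal factor:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item the worst-case probability, over all exchangeable laws, that the band fails for the coverage conditional on the data;
\item the probability that the band fails for the empirical coverage of $m$ test points when all data are IID.
\end{enumerate}
The second is distribution-free and can be computed exactly. Nothing is assumed about the shape of the band, the size of the failure probability, or the ratio $m/n$. The envelopes of \citet{gbr} and \citet{sjc}, once rounded to multiples of $1/m$, thus yield simultaneous PAC guarantees without independence.

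\paragraph{Organization.} Section~\ref{sec:problem} formulates the problem and states the main theorem. Section~\ref{sec:methods} presents the two underlying inequalities, gives better constants, and treats the bands used by \citet{sk}. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

\subsection{Simultaneous PAC guarantee under exchangeability}
Write $S_i=s(Z_i)$ for $1\le i\le n+m$, where the last $m$ points lie in the future. Let $\G$ be the $\sigma$-field on which we condition. Our only assumption is the following.
\begin{itemize}
\item[(E)] The vector $(S_1,\dots,S_{n+m})$ is exchangeable, and its conditional law given $\G$ is invariant under permutations of the last $m$ coordinates.
\end{itemize}
If the training, calibration and future points are exchangeable, then (E) holds with $\G$ generated by the training and calibration data, and with any smaller $\G$. We write $m=\infty$ when (E) holds for every finite $m$.

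\begin{definition}\textbf{[Coverage probability]}
The coverage of a random set $\wh C$ is $\cov(\wh C)=\PP(Z_{n+1}\in\wh C\mid\G)$. A family $\{\wh C_\alpha\}$ has the simultaneous $\delta$-PAC guarantee if
\begin{equation}\label{eq:pac}
\PP\big(\cov(\wh C_\alpha)\ge1-\alpha\ \text{ for all }\alpha\in(0,1)\big)\ge1-\delta .
\end{equation}
\end{definition}

For IID data, with $\G$ generated by the sample, this is the guarantee of \citet{sk}. Let $p_j=\PP(S_{n+1}\le S_{(j)}\mid\G)$ be the coverage of the $j$th set. Let $M_j$ be the number of future scores ranked below $S_{(j)}$, with ties broken independently at random. All interleavings of calibration and future scores are equally likely. Hence
\begin{equation}\label{eq:basic}
(M_1,\dots,M_n)\text{ is uniform on }\{x\in\Z^n:0\le x_1\le\dots\le x_n\le m\},\qquad p_j\ge\frac{\E[M_j\mid\G]}{m}.
\end{equation}
The inequality follows from the second part of (E). It is an equality when there are no ties.

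\subsection{Bands and the simultaneous guarantee}
For finite $m$, a \emph{band} is a vector $\ell=(\ell_j)_{j\in J}$, where $\emptyset\ne J\subseteq\{1,\dots,n\}$ and each $\ell_j\in[0,1)$ is a multiple of $1/m$. It claims that $p_j>\ell_j$ for all $j\in J$. Its \emph{worst-case failure probability} and its \emph{crossing probability} are
\[
\Delta(\ell)=\sup\,\PP(p_j\le\ell_j\text{ for some }j\in J),\qquad
\pi(\ell)=\PP(M_j/m\le\ell_j\text{ for some }j\in J).
\]
The supremum runs over all scores and $\sigma$-fields that satisfy (E). By \eqref{eq:basic}, $\pi(\ell)$ is a proportion of lattice paths, which dynamic programming finds in $O(nm)$ arithmetic operations.

\begin{algorithm}[t]
\caption{Simultaneous $\delta$-PAC prediction for exchangeable data}\label{alg}
\begin{algorithmic}[1]
\STATE Given $n$, $m$ and $\delta$, fix a band $\ell$ for which the upper bound on $\Delta(\ell)$ in Theorem~\ref{thm:main}, or in Theorem~\ref{thm:refined}(a) or (b), is at most $\delta$.
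\STATE Fit the score $s(\cdot)$ and sort the calibration scores.
\STATE For $\alpha\in(0,1)$, let $j(\alpha)=\min\{j\in J:\ell_j\ge1-\alpha\}$.
\STATE Return $\wh C_\alpha=\{z:s(z)\le S_{(j(\alpha))}\}$, or the whole space if no such index exists.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a universal constant $c_0\le1322$ such that, for all integers $n,m\ge1$ and every band $\ell$,
\[
\pi(\ell)\ \le\ \Delta(\ell)\ \le\ c_0\,\pi(\ell).
\]
The lower bound is attained when $n+m$ fixed distinct scores are presented in random order and $\G$ is generated by the calibration scores. The sets returned by Algorithm~\ref{alg} satisfy \eqref{eq:pac} whenever \textup{(E)} holds.
\end{theorem}

The stated value of $c_0$ is crude, and Theorem~\ref{thm:refined} gives the bounds to use in practice. Claims that are not multiples of $1/m$ are handled by rounding them up. Some rounding is unavoidable. For $m=1$ and continuous IID scores, $p_n<1$ almost surely, whereas $M_n<1$ has probability only $1/(n+1)$.

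\begin{exmp}\textbf{Effective sample size.}
Let $\tau=nm/(n+m)$ and $\lambda\in(0,n/(n+1))$. For each $j$ with $j/(n+1)>\lambda$, let $\ell_j$ be the largest multiple of $1/m$ strictly below $j/(n+1)-\lambda$. Theorem 2.4 of \citet{gbr} gives
\[
\pi(\ell)\le\Big(1+2\sqrt{2\pi}\,\lambda\tau/\sqrt{n+m}\Big)e^{-2\tau\lambda^2}.
\]
A correction of order $\sqrt{\log(2/\delta)/\tau}$ therefore suffices for \eqref{eq:pac}. The lower bound in Theorem~\ref{thm:main} and the asymptotic normality of $M_{\lceil n/2\rceil}$ show that order $\tau^{-1/2}$ is necessary for small $\delta$. So a vanishing correction is possible exactly when both $n$ and $m$ grow.
\end{exmp}

\begin{exmp}\textbf{Finite populations and transductive scores.}
Suppose the calibration points are a simple random sample from $n+m$ units, such as the nodes of a fixed graph. The score may use the graph and the covariates of all units, and $Z_{n+1}$ is a random unlabeled unit. There is no IID model and no directing measure here, but (E) holds, even if $\G$ contains the entire population.
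\end{exmp}

\begin{exmp}\textbf{Coverage given the selected level.}
Let $\wh\alpha$ be any function of the training and calibration data, and take $\G=\sigma(\wh\alpha)$. Then Algorithm~\ref{alg} gives $\PP(Z_{n+1}\in\wh C_{\wh\alpha}\mid\wh\alpha)\ge1-\wh\alpha$ with probability at least $1-\delta$. Even for IID data, this does not follow formally from the guarantee conditional on the whole sample, because averaging can spread a rare failure over many values of $\wh\alpha$.
\end{exmp}

\section{Methods}\label{sec:methods}

\subsection{Tails of conditional expectations: literature review}
By \eqref{eq:basic}, the task is to compare a conditional expectation $Y=\E[X\mid\G]$ with the vector $X$. Jensen's inequality gives $\E\phi(Y)\le\E\phi(X)$ for convex $\phi$. \citet{meng} used this fact for posterior predictive $p$-values. On its own, it does not bound tail probabilities of $Y$ by a multiple of those of $X$.

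In one dimension such a bound holds, with factor $e$, when the tail of $X$ is log-concave. This is Kemperman's lemma \citep[Chapter 25]{sw}, and \citet{bentkus} uses a lattice version. The proof takes $\phi$ to be a hinge function. \citet{bret} obtains a DKW inequality for non-identically distributed data in this way, by applying the hinge to the Kolmogorov--Smirnov statistic.

That argument needs a convex statistic with a known log-concave tail bound, and its conclusion is only as good as that bound. A general band comes with no such statistic, and a union bound over the levels loses an unbounded factor. We show that a suitable statistic can be constructed from the band itself.

\subsection{The lattice inequality}
Call $H:\Z^d\to[0,\infty)$ \emph{midpoint log-concave} if
\[
H(x)H(y)\le H\Big(\Big\lfloor\frac{x+y}2\Big\rfloor\Big)\,H\Big(\Big\lceil\frac{x+y}2\Big\rceil\Big)\qquad\text{for all }x,y\in\Z^d,
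\]
with coordinatewise rounding. Equivalently, $-\log H$ is $L^\natural$-convex \citep{murota}. The mass function in \eqref{eq:basic} has this property, since rounded midpoints of nondecreasing sequences are nondecreasing.

\begin{theorem}\label{thm:lattice}
Let $X\in\Z^d$ have a midpoint log-concave mass function with finite support. Then for every $r\le d$, every $b\in\Z^r$ and every $\sigma$-field $\G$,
\[
\PP\big(\E[X_j\mid\G]\ge b_j\text{ for some }j\le r\big)\ \le\ e\sum_{j=1}^r\PP\big(X_j\ge b_j,\ X_i\le b_i\text{ for all }i<j\big).
\]
\end{theorem}

The proof chooses scales $w_1,\dots,w_r$ one at a time, so that $\max_j(X_j-b_j)/w_j$ satisfies an exponential tail bound at every real threshold. With $X_i<b_i$ in place of $X_i\le b_i$, the sum would equal the probability that $X$ itself reaches the boundary. Any loss beyond $e$ thus comes from exact contacts $X_i=b_i$.

To prove Theorem~\ref{thm:main}, we order the constraints by their distance from the mean path and control contacts with a ballot estimate. Other orders give parts (a) and (b) of the next result.

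\begin{theorem}[Better constants]\label{thm:refined}
Let $\ell$ be a band.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Let $N_<$ and $N_=$ count the $j\in J$ with $M_j<m\ell_j$ and with $M_j=m\ell_j$, respectively. Then
\[
\Delta(\ell)\le e\,\Big\{\PP(N_<\ge1)+\E\frac{N_=}{1+N_<}\Big\}.
\]
\item If every $\ell_j$ is positive, then $\Delta(\ell)\le e\,\max_{j\in J}\{1+j/(m\ell_j)\}\,\PP(N_<\ge1)$.
\item Fix $\gamma\in(0,1/2)$. As $\min(n,m)\to\infty$, we have $\Delta(\ell)\le e\,\pi(\ell)+o(1)$, uniformly over all bands with $j/(n+1)\in[\gamma,1-\gamma]$ for every $j\in J$.
\end{enumerate}
\end{theorem}

Note that $\PP(N_<\ge1)\le\pi(\ell)$. When $\ell_j\approx j/n$, the factor in (b) is about $e(1+n/m)$. Part (c) places no restriction on the ratio $m/n$.

\subsection{The log-concave inequality and IID confidence bands}
Exact contacts have probability zero when there is a density. In that case we can treat every convex set, with the optimal constant.

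\begin{theorem}\label{thm:lc}
Let $X\in\R^d$ have a log-concave density. For every closed convex set $K$ and every $\sigma$-field $\G$,
\[
\PP\big(\E[X\mid\G]\notin K\big)\le e\,\PP(X\notin K).
\]
If $X$ is uniform on a convex body, then $e$ can be replaced by $(1+1/d)^d$.
\end{theorem}

When $\G$ is trivial and $K$ is a half-space, this is the inequality of \citet{grunbaum}. The proof partitions the space into convex cells using an optimal convex majorant. That device is familiar from the duality theory of Bayesian persuasion \citep{dk}.

Let $U=(U_{(1)},\dots,U_{(n)})$ be uniform order statistics, and let $t_j=j/(n+1)$. The DKW band \citep{massart}, the band of \citet{dw}, and the other finite-sample constructions reviewed by \citet{sk} all rest on a statement $\PP(U\notin K)\le\delta$ for a convex set $K$. They can be reused with no new calibration.

\begin{corollary}\label{cor:iid}
Assume \textup{(E)} with $1\le m\le\infty$ and no ties, and put $\rho=1+(n+1)/m$. For every closed convex $K\subseteq\R^n$, the coverage vector $p=(p_1,\dots,p_n)$ satisfies
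\[
\PP\big(p\notin t+\rho\,(K-t)\big)\le(1+1/n)^n\,\PP(U\notin K).
\]
For $m=\infty$ and each $n$, the factor $(1+1/n)^n$ is optimal, already for $K=\{x:x_n\ge\ell\}$ with any $\ell\in(0,n/(n+1))$. Consequently, the constant $c_0$ in Theorem~\ref{thm:main} is at least $e$.
\end{corollary}

For infinitely exchangeable data, the procedures of \citet{sk} are therefore valid when run at level $\delta/e$. For finite $m$, the corollary widens the band by the factor $\rho$, although the fluctuations of $M_j/m$ exceed those of $U_{(j)}$ only by the factor $\sqrt\rho$. It gives nothing useful when $m\le\sqrt n$. Theorem~\ref{thm:main} has no such loss, which is why the lattice inequality is needed.

\section{Conclusion}\label{sec:conclusion}
Choosing the level of a split conformal set after seeing the data does not require independence. It requires that the calibration sample be exchangeable with many future points. Under that assumption, one distribution-free crossing probability determines the worst-case failure probability of any band, up to a universal factor.

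We have not found the best factor for finite $m$. It lies between $e$ and $1322$, and we conjecture that it equals $e$. This would follow if $X_i\le b_i$ could be replaced by $X_i<b_i$ in Theorem~\ref{thm:lattice}. Covariate shift, the other extension raised by \citet{sk}, is not treated here.

\appendix

\section{Auxiliary results}
We use four published facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Discrete Pr\'ekopa--Leindler inequality} \citep{kl,hks}. Suppose $f_1,\dots,f_4:\Z^d\to[0,\infty)$ satisfy $f_1(x)f_2(y)\le f_3(\lfloor\frac{x+y}2\rfloor)f_4(\lceil\frac{x+y}2\rceil)$ for all $x,y$. Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.
\item \emph{Daykin's inequality} \citep{ad}. For finite $\mathcal A,\mathcal B\subset\Z^d$, we have $|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|$. The sets on the right consist of the coordinatewise maxima and minima of pairs in $\mathcal A\times\mathcal B$.
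\item \emph{Ballot theorem} \citep{takacs}. Let $\chi$ be a random nondecreasing step function on $[0,T]$ with exchangeable increments, $\chi(0)=0$ and $\chi(T)=k$. Then $\PP(\chi(x)\le vx\text{ for all }x\in[0,T])=(1-k/(vT))_+$ for every $v>0$.
\item \emph{Gr\"unbaum's inequality} \citep{grunbaum,lv}. If $X\in\R^d$ has a log-concave density and $g$ is affine, then $\PP(g(X)\ge\E g(X))\ge1/e$. If $X$ is uniform on a convex body, the probability is at least $(1+1/d)^{-d}$.
\end{enumerate}

The first lemma is a consequence of the integral convexity of $L^\natural$-convex functions \citep{murota}. We include a short proof.

\begin{lemma}\label{lem:round}
Let $H$ be midpoint log-concave, $u,u'\in\Z^d$, $\theta\in(0,1)$ and $z=\theta u+(1-\theta)u'$. Then $H(u)^\theta H(u')^{1-\theta}\le H(v)$ for some $v$ with $v_i\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$ for all $i$.
\end{lemma}

\begin{proof}
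Assume $H(u)H(u')>0$. Let $D$ be the set of lattice points in the box spanned by $u$ and $u'$ at which $H>0$. It is finite and closed under rounded midpoints. Among random vectors $V\in D$ with mean $z$, maximize $\E\log H(V)$. Among the maximizers, minimize $\E\|V\|_2^2$.

Suppose two support points differ by at least $2$ in some coordinate. Move a small equal mass from them to their two rounded midpoints. This keeps the mean, does not lower $\E\log H(V)$, and strictly lowers $\E\|V\|_2^2$, a contradiction. Hence $V_i\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$. Since $\E\log H(V)\ge\theta\log H(u)+(1-\theta)\log H(u')$, some support point works.
\end{proof}

A \emph{composition} of $k$ into $L$ parts is a sequence of $L$ nonnegative integers with sum $k$. There are $N(k,L)=\binom{k+L-1}{L-1}$ of them. The next lemma says that a path which stays weakly below a boundary lying above its chord has a fixed chance of not touching it.

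\begin{lemma}\label{lem:ballot}
Let $\chi_1,\dots,\chi_{L}$ be the partial sums of a uniform composition of $k$ into $L$ parts. Let $I\subseteq\{1,\dots,L-1\}$, and let $c_i$ be integers with $ik/L\le c_i\le k-1$ for $i\in I$. Then
\[
\PP(\chi_i\le c_i\text{ for all }i\in I)\le22\,\PP(\chi_i<c_i\text{ for all }i\in I).
\]
\end{lemma}

\begin{proof}
We may assume $I\neq\emptyset$, which forces $k,L\ge2$. Put $v=k/L$ and $I_0=\{i\ge1:vi\le k-1\}\supseteq I$. Identify compositions with nondecreasing vectors in $\{0,\dots,k\}^{L-1}$. Let $B_c$ and $A_c$ be the events on the left and on the right of the claim, and define
\[
A=\{\chi_i<vi\text{ for all }i\in I_0\},\qquad B=\{\chi_i<vi+1\text{ for all }i\in I_0\}.
\]
If $x\in B_c$ and $y\in A$, then $(x-\one)\vee y\in A_c$ and $((x-\one)\wedge y)+\one=x\wedge(y+\one)\in B$. Applying (F2) to $B_c-\one$ and $A$ gives $\PP(B_c)\PP(A)\le\PP(A_c)\PP(B)$. It remains to show $\PP(A)>0$ and $\PP(B)\le22\,\PP(A)$.

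\emph{Case $v\ge1$.} Here $I_0=\{1,\dots,L-1\}$. We use cyclic rotations, as in \citet{dm}. Every composition has at least one rotation whose partial sums lie weakly below the chord, obtained by starting where the excess over the chord is largest. At most one rotation has all its proper partial sums strictly below the chord.

Thus at least $N(k-1,L)/L$ compositions of $k-1$ satisfy $\chi_i\le i(k-1)/L$ for all $i$. Adding $1$ to the last part maps them injectively into $A$, so
\[
\PP(A)\ge\frac{k}{L(k+L-1)}\ge\frac{v}{(1+v)L}.
\]
Now let $q=\lfloor v\rfloor$ and $a=\lceil v\rceil$. Given a composition in $B$ and $h\in\{0,\dots,q-1\}$, insert a new first part $h$ and add $a-h$ to the last part. This is an injection into the compositions of $k+a$ into $L+1$ parts. With $\chi_0=0$, the new proper partial sums satisfy
\[
h+\chi_i<v(i+1)\le(i+1)\frac{k+a}{L+1},\qquad 0\le i\le L-1.
\]
Hence $q|B|\le N(k+a,L+1)/(L+1)$. Moreover,
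\[
\frac{N(k+a,L+1)}{N(k,L)}=(1+v)\prod_{i=1}^a\Big(1+\frac L{k+i}\Big)\le(1+v)(1+1/v)^{v+1}\le4(1+v).
\]
Therefore $\PP(B)/\PP(A)\le4(1+v)^2/(v\lfloor v\rfloor)\le18$.

\emph{Case $v<1$.} We pass to continuous time. A P\'olya sample of $k$ points on $[0,T]$ is drawn sequentially \citep{bm}. After $h$ draws, the next point is uniform with probability $T/(T+h)$, and repeats each earlier draw with probability $1/(T+h)$. Counts in a partition are Dirichlet--multinomial, with the lengths of the pieces as parameters. This has four consequences:
\begin{itemize}[itemsep=0pt]
\item the counting function $\chi(x)$ has exchangeable increments;
\item given their number, the points in a subinterval form a P\'olya sample on it;
\item all $k$ points fall in a given subinterval of length $T'$ with probability $\prod_{h=0}^{k-1}(T'+h)/(T+h)$;
\item for $T=L$, the vector $(\chi(i))_{i\le L}$ has the law of $(\chi_i)_{i\le L}$.
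\end{itemize}

Take $T=L$ and let $W=\chi((k-1)/v)$, so that $\E W=k-1$. Apply (F3) on $[0,(k-1)/v]$, conditionally on $W$, with slopes increasing to $v$. This gives
\[
\PP(A)\ge\E\Big(1-\frac W{k-1}\Big)_+=\E\Big(\frac W{k-1}-1\Big)_+=\frac{\PP(W=k)}{k-1}\ge\frac{(1-1/k)^k}{k-1}\ge\frac1{ek}.
\]

On $B$, the bound $\chi_i<vi+1$ holds for all $0\le i\le L$, because it is automatic outside $I_0$. So $\chi(x)\le\chi(\lceil x\rceil)\le v(x+a)$ on $[0,L]$, where now $a=1+1/v$. Consider a P\'olya sample on $[0,L+a]$. By (F3), its counting function stays below $vx$ with probability $a/(L+a)$. It does so whenever $[0,a]$ is empty and the sample, shifted left by $a$, satisfies $B$. Thus
\[
\PP(B)\le\frac a{L+a}\prod_{h=0}^{k-1}\frac{L+a+h}{L+h}=\frac aL\prod_{h=1}^{k-1}\Big(1+\frac a{L+h}\Big)\le\frac aL(1+v)^a=\frac{(1+v)^{2+1/v}}k\le\frac8k .
\]
Hence $\PP(B)/\PP(A)\le8e<22$.
\end{proof}

\section{Proofs}

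\subsection{Proof of Theorem~\ref{thm:lattice}}
\begin{proof}
By translation, assume $b=0$. For $j\le r$ and $u\in\Z^j$, define
\[
H_j(u)=\PP(X_j\ge u_j,\ X_i<u_i\text{ for all }i<j),\qquad a_j=H_j(1,\dots,1,0).
\]
The sum in the theorem is $\sum_ja_j$. The function $H_j$ is nondecreasing in $u_1,\dots,u_{j-1}$ and nonincreasing in $u_j$, so
\begin{equation}\label{eq:mono}
H_j(v)\le a_j\quad\text{whenever }v_1,\dots,v_{j-1}\le1\text{ and }v_j\ge0 .
\end{equation}
It is also midpoint log-concave. Indeed, suppose $x$ satisfies the constraints defined by $u$, and $y$ those defined by $u'$. Then $\lfloor(x+y)/2\rfloor$ satisfies those defined by $\lfloor(u+u')/2\rfloor$, and likewise for ceilings. Apply (F1) to the mass function of $X$ restricted to these four sets.

Fix $\eta\in(0,1)$. We construct $w_1,\dots,w_r\in(0,\infty)$ such that, with $u_i(s)=\lfloor sw_i\rfloor+1$,
\begin{equation}\label{eq:budget}
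H_j(u_1(s),\dots,u_j(s))\le(a_j+\eta)e^{-s}\qquad\text{for all }s\in\R\text{ and }j\le r.
\end{equation}
Suppose $w_1,\dots,w_{j-1}$ have been chosen. Call $(s,k)\in\R\times\Z$ \emph{bad} if
\[
H_j(u_1(s),\dots,u_{j-1}(s),k)>(a_j+\eta)e^{-s}.
\]
There is $s_0>0$ such that, for all $s\le s_0$, we have $(a_j+\eta)e^{-s}\ge a_j$ and $u_i(s)\le1$ for $i<j$. By \eqref{eq:mono}, no pair with $s\le s_0$ and $k\ge0$ is bad. Define
\[
w_-=\sup\big(\{0\}\cup\{k/s:(s,k)\text{ bad},\ s>0\}\big),\qquad
w_+=\inf\{k/s:(s,k)\text{ bad},\ s<0\},
\]
with $\inf\emptyset=\infty$. A bad pair with $k\ge1$ has $s>s_0$, and $k$ is bounded above because $X$ has finite support. Hence $w_-<\infty$. A bad pair with $s<0$ has $k\le-1$, and $|s|<\log(1/\eta)$ because $H_j\le1$. Hence $w_+>0$.

We claim that $w_-\le w_+$. Let $(s,k)$ and $(s',k')$ be bad, with $s>0>s'$. Choose $\theta\in(0,1)$ with $\theta s+(1-\theta)s'=0$, and apply Lemma~\ref{lem:round} to the two corresponding arguments of $H_j$. It gives a point $v$ with $H_j(v)>a_j+\eta$. For $i<j$, the bound $u_i(s)\le sw_i+1$ yields $\theta u_i(s)+(1-\theta)u_i(s')\le1$, so $v_i\le1$. Then \eqref{eq:mono} forces $v_j<0$. Therefore $\theta k+(1-\theta)k'<0$, which is the same as $k/s<k'/s'$. This proves the claim.

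Pick any $w_j\in[w_-,w_+]\cap(0,\infty)$. Every bad pair then satisfies $k\le sw_j$, whether $s$ is positive, negative or zero. Since $u_j(s)>sw_j$, the pair $(s,u_j(s))$ is never bad. This establishes \eqref{eq:budget}.

Let $T(x)=\max_{j\le r}x_j/w_j$. Split the event $\{T(X)>s\}$ according to the first $j$ with $X_j\ge u_j(s)$. By \eqref{eq:budget},
\[
\PP(T(X)>s)\le e^{-s}\sum_j(a_j+\eta)\qquad\text{for all }s\in\R .
\]
The function $\phi=(1+T)_+$ is convex, and $\phi(x)\ge1$ if $x_j\ge0$ for some $j\le r$. By Markov's and Jensen's inequalities, the probability in the theorem is at most
\[
\E\phi(X)=\int_{-1}^\infty\PP(T(X)>s)\,ds\le e\sum_j(a_j+\eta).
\]
Let $\eta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
\begin{proof}
For fixed distinct scores in random order, the calibration scores determine the set of future scores. Thus $p_j=M_j/m$, which gives the lower bound. If $p_j>\ell_j$ for all $j\in J$, then $\cov(\wh C_\alpha)\ge1-\alpha$ for all $\alpha$. So the claim about Algorithm~\ref{alg} follows from $\Delta(\ell)\le\delta$. It remains to prove the upper bound.

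\emph{Reflection.} The vector with coordinates $X_j=m-M_{n+1-j}$ has the same uniform law as $M$. Put $J'=\{n+1-j:j\in J\}$ and $b_j=m(1-\ell_{n+1-j})$ for $j\in J'$. Write $\pi$ for $\pi(\ell)=\PP(X_j\ge b_j\text{ for some }j\in J')$. By \eqref{eq:basic}, a failure of the band implies $\E[X_j\mid\G]\ge b_j$ for some $j\in J'$. Theorem~\ref{thm:lattice} is unaffected by relabeling coordinates. So for every total order $\prec$ on $J'$,
\begin{equation}\label{eq:order}
\Delta(\ell)\le e\sum_{j\in J'}\PP(X_j\ge b_j,\ X_i\le b_i\text{ for all }i\prec j).
\end{equation}

\emph{Choice of order.} Both $X$ and $\E[X\mid\G]$ are nondecreasing sequences. We may therefore delete $j$ from $J'$ whenever some larger $i\in J'$ has $b_i\le b_j$, without changing either crossing event. So assume that $b_j$ is strictly increasing on $J'$.

Let $\mu=m/(n+1)$ and $z_j=b_j-j\mu=b_j-\E X_j$. If some $z_j\le0$, apply Theorem~\ref{thm:lattice} to that coordinate alone, with trivial $\G$. This gives $1\le e\,\pi$, and we are done. Assume then that all $z_j>0$. If an index has $b_j=m$, put it last. Order the others by decreasing $z_j$, breaking ties arbitrarily.

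\emph{Exact contacts.} Fix $j\in J'$ with $k=b_j<m$, and condition on $X_j=k$. The parts of the path to the left and to the right of $j$ are independent. They are the partial sums of uniform compositions of $k$ into $j$ parts and of $m-k$ into $n+1-j$ parts.

Let $i\prec j$, so that $z_i\ge z_j>0$ and $b_i\le m-1$. If $i<j$, then
\[
ik/j=i\mu+(i/j)z_j\ \le\ b_i\ \le\ k-1 .
\]
If $i>j$, then, because $m-k=(n+1-j)\mu-z_j$,
\[
(i-j)\frac{m-k}{n+1-j}\le(i-j)\mu\ \le\ b_i-k\ \le\ m-k-1 .
\]
Lemma~\ref{lem:ballot} therefore applies on each side, and gives
\[
\PP(X_j=b_j,\ X_i\le b_i\text{ for all }i\prec j)\le22^2\,\PP(X_j=b_j,\ X_i<b_i\text{ for all }i\prec j).
\]

\emph{Summation.} The events on the right are disjoint for different $j$, and each implies a crossing. So the exact contacts with $b_j<m$ contribute at most $484\,\pi$ to the sum in \eqref{eq:order}. The events $\{X_j>b_j,\ X_i\le b_i\text{ for all }i\prec j\}$ are also disjoint, and contribute at most $\pi$. The index with $b_j=m$, if present, contributes at most $\pi$. Hence $\Delta(\ell)\le486e\,\pi\le1322\,\pi$.
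\end{proof}

\subsection{Proof of Theorem~\ref{thm:lc}}
\begin{proof}
Assume that $K$ is neither empty nor $\R^d$. It is then a countable intersection of half-spaces $\{g_j\le0\}$, with each $g_j$ affine and nonconstant. By monotone convergence, it suffices to treat finitely many distinct half-spaces, $j=1,\dots,r$. If $\PP(g_j(X)>0)=0$, then $g_j(\E[X\mid\G])\le0$ almost surely, and we discard $j$. If no index remains, there is nothing to prove.

For $\lambda\in(0,\infty)^r$, let $\phi_\lambda=(1+\max_j\lambda_jg_j)_+$. This function is convex and is at least $1$ outside $K$. Hence
\begin{equation}\label{eq:jensen}
\PP(\E[X\mid\G]\notin K)\le\E\phi_\lambda(X).
\end{equation}
Fix $\eta>0$. Since $\E\phi_\lambda(X)\ge r^{-1}\sum_j\lambda_j\E[g_j(X)_+]$, the function
\[
\lambda\mapsto\E\phi_\lambda(X)-\eta\sum_j\log\lambda_j
\]
attains its minimum on $(0,\infty)^r$. Take $\lambda$ to be a minimizer, and define the convex cells $A_j=\{x:1+\lambda_jg_j(x)=\phi_\lambda(x)\}$. The affine functions $0,\,1+\lambda_1g_1,\dots,1+\lambda_rg_r$ are distinct, so any two agree only on a null set. We may therefore differentiate under the expectation, and obtain
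\[
\lambda_j\,\E[g_j(X)\one\{X\in A_j\}]=\eta\qquad\text{for every }j.
\]
In particular, $\PP(X\in A_j)>0$ and $\E[g_j(X)\mid X\in A_j]>0$.

The law of $X$ given $X\in A_j$ is log-concave, so (F4) gives $\PP(X\in A_j)\le e\,\PP(X\in A_j\setminus K)$. The cells overlap only on null sets, and $\phi_\lambda$ vanishes outside their union. Thus
\[
\E\phi_\lambda(X)=\sum_j\PP(X\in A_j)+r\eta\le e\,\PP(X\notin K)+r\eta .
\]
Combine this with \eqref{eq:jensen} and let $\eta\downarrow0$. If $X$ is uniform on a convex body, so is each conditional law, and (F4) gives the smaller constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:refined}}
\begin{proof}
For (a) and (b) we use \eqref{eq:order} and the notation of Section~\ref{sec:mainproof}, without deleting indices.

(a) Average \eqref{eq:order} over a uniformly random order, and fix the path. The indices with $X_j>b_j$ together contribute $\one\{N_<\ge1\}$. An index with $X_j=b_j$ is counted when it precedes all of them, which has probability $1/(1+N_<)$.

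(b) Use the natural order on $J'$. Condition on $X_1,\dots,X_{j-1}$ and on $X_j\ge b_j$, with the convention $X_0=0$. If $X_{j-1}>b_j$, then $X_j>b_j$. Otherwise $(X_j,\dots,X_n)$ is a uniform nondecreasing sequence in $\{b_j,\dots,m\}$, and $X_j>b_j$ has probability
\[
\frac{m-b_j}{m-b_j+n+1-j}=\Big(1+\frac{n+1-j}{m\,\ell_{n+1-j}}\Big)^{-1}.
\]
So each term of \eqref{eq:order} is at most $\max_{i\in J}\{1+i/(m\ell_i)\}$ times the probability that $j$ is the first index in $J'$ with $X_j>b_j$. These probabilities sum to $\PP(N_<\ge1)$.

(c) Put $\tau=nm/(n+m)$, $\xi_j=\sqrt\tau(M_j/m-t_j)$ and $x_j=\sqrt\tau(\ell_j-t_j)$. The vector $M/m$ has the law of $(G_m(U_{(j)}))_j$, where $G_m$ is the empirical CDF of $m$ uniform variables independent of $U$. Write
\[
G_m(U_{(j)})-t_j=\{G_m(U_{(j)})-U_{(j)}\}+\{U_{(j)}-t_j\}.
\]
The normalized uniform empirical and quantile processes converge weakly to independent Brownian bridges. Their suprema are bounded in $L^2$ by the DKW inequality. Skorokhod's representation therefore couples $\xi$ with a Brownian bridge $B$ so that
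\[
\E\max_j|\xi_j-B(t_j)|\le\varepsilon^2,\qquad\text{where }0<\varepsilon\to0\text{ as }\min(n,m)\to\infty .
\]
Realize $B$ on an extension of the given space, by drawing it from its conditional law given $\xi$. By Markov's inequality, each of $\max_j|\xi_j-B(t_j)|$ and $\max_j|\E[\xi_j-B(t_j)\mid\G]|$ exceeds $\varepsilon$ with probability at most $\varepsilon$. Theorem~\ref{thm:lc}, applied to the Gaussian vector $(B(t_j))_{j\in J}$, then gives
\[
\Delta(\ell)\le\varepsilon+e\,\PP(B(t_j)<x_j+2\varepsilon\text{ for some }j\in J).
\]
The function $y\mapsto3\varepsilon\min\{y/\gamma,1,(1-y)/\gamma\}$ has Cameron--Martin norm $3\varepsilon\sqrt{2/\gamma}$. Shifting $B$ by it changes any probability by at most this norm. So the last probability is at most
\[
\PP(B(t_j)<x_j-\varepsilon\text{ for some }j\in J)+3\varepsilon\sqrt{2/\gamma}\ \le\ \pi(\ell)+\varepsilon+3\varepsilon\sqrt{2/\gamma}.
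\]
The error terms do not depend on the band.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iid}}
\begin{proof}
First let $m<\infty$. The ranks $R_j=j+M_j$ form a uniform $n$-subset of $\{1,\dots,n+m\}$. Let $\zeta_{(1)}<\dots<\zeta_{(n+m)}$ be uniform order statistics, independent of the scores and of $\G$. The vector $U'=(\zeta_{(R_j)})_{j\le n}$ has the law of $U$, which is uniform on a simplex. Moreover,
\[
\E[U'_j\mid\G]=\frac{j+mp_j}{n+m+1}=t_j+\frac{p_j-t_j}{\rho}.
\]
Theorem~\ref{thm:lc} gives the inequality. For $m=\infty$, apply it for each finite $m$ and use Fatou's lemma, noting that the complement of $K$ is open.

For optimality, fix $0<\ell<n/(n+1)$ and $0<c<(1+1/n)\ell$. Let $\theta$ have density proportional to $1/\theta$ on $[\eta,1]$. Given $\theta$, draw the scores independently from
\[
c\,\mathrm{Unif}(0,\theta)+(1-c)\,\mathrm{Unif}(1,2),
\]
and let $\G=\sigma(S_1,\dots,S_n)$. The event $\{S_{(n)}<1\}$ has probability $c^n$. On this event, put $x=\max(S_{(n)},\eta)\le\theta$. The posterior density of $\theta$ is proportional to $\theta^{-n-1}$ on $[x,1]$, so
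\[
p_n=c\,S_{(n)}\,\E[1/\theta\mid\G]\le\frac{cn}{n+1}\cdot\frac{1-x^{n+1}}{1-x^n}.
\]
As $\eta\downarrow0$, we have $\theta\to0$ in probability. Since $cn/(n+1)<\ell$, it follows that $\liminf\PP(p_n<\ell)\ge c^n$. On the other hand, $\PP(U_{(n)}<\ell)=\ell^n$. Letting $c\uparrow(1+1/n)\ell$ proves optimality. For $n=59$ and $\ell=0.95$, the two probabilities are about $0.131$ and $0.048$.

Finally, this example satisfies (E) for every finite $m$. Take $\ell$ rational and let $m\to\infty$ along multiples of its denominator. Then $\PP(M_n/m\le\ell)\to\ell^n$. So $c_0\ge(1+1/n)^n$ for every $n$, and hence $c_0\ge e$.
\end{proof}

\end{document}
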